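\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\mr}{\textsc{MapReduce}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearly Tight Conditional Bounds on Energy Augmentation for MapReduce Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bampis et al.~[Euro-Par 2014] schedule MapReduce jobs with release dates non-preemptively on processors of power $s^\beta$, minimizing total weighted completion time under an energy budget.
Their algorithm guarantees ratio $1+\eps$ when it may exceed the budget by a factor $\Theta(\eps^{-(2\beta-1)})$.
We determine how far this factor can be reduced for $2\le\beta\le3$.
Assuming the Small Set Expansion Hypothesis and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, the least factor achievable in randomized polynomial time, for small fixed $\eps$, is $\eps^{-\mu(\beta)}$ up to a power of $\log(1/\eps)$, where
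$\mu(\beta)=\frac{(\beta-1)(7\beta-11)}{6(5\beta-7)}$.
Thus the exponents $3$ and $5$ for $\beta=2$ and $\beta=3$ drop to $1/6$ and $5/12$, and under these assumptions no further.
The algorithm needs no complexity assumption.
\end{abstract}

\section{Introduction}

A MapReduce job runs in two phases. Its Map tasks work in parallel on the servers that hold the data, and its Reduce tasks start once all of them have finished.
If the servers can change speed~\cite{YDS}, a scheduler can buy earlier completion times with energy.
Bampis, Chau, Letsios, Lucarelli, Milis and Zois~\cite{BCL} studied this setting with preassigned tasks, release dates and no preemption.
Their goal is to minimize the total weighted completion time within an energy budget.

Their main result is a tradeoff. For $0<a<1$ and $\gamma>0$, they multiply the budget by $\gamma^{1-\beta}a^{-\beta}$ and obtain a ratio arbitrarily close to $(\gamma^2+3\gamma+1)/(1-a)$. Here $\beta$ is the exponent of the power function, which in practice lies between 2 and 3.
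Ratio $1+\eps$ therefore costs a factor $\Theta(\eps^{-(2\beta-1)})$ in energy.

It is not clear that this factor has to grow at all.
Without release dates, one can take any constant-factor approximation, run it faster by that constant, and match the optimum with constant augmentation.
With release dates this fails, because a task may be waiting for a gap between urgent jobs, and extra speed does not bring the gap closer.
We show that the growth is inherent under a standard hypothesis, and we find its rate.

\paragraph{Related Work.}
At fixed speeds, the model is due to Chang et al.~\cite{Chang} and Chen et al.~\cite{Chen}.
It contains the concurrent open shop, which is hard to approximate within any factor below 2~\cite{BK,SS}.
Those reductions have no release dates, so they say nothing once a large constant augmentation is allowed.
With an energy budget, Megow and Verschae~\cite{MV} gave a PTAS for one processor without release dates, and Kononov and Kovalenko~\cite{KK} proved $\mathcal{NP}$-hardness and approximation results for multiprocessor jobs.
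For the problem of~\cite{BCL}, we know of no published improvement of the tradeoff, and of no published lower bound beyond the strong $\mathcal{NP}$-hardness noted there.

On one machine, extra speed is very effective against non-preemption.
Bansal et al.~\cite{BCK} obtained constant ratios for weighted flow time at constant speed.
Im et al.~\cite{ILMT} obtained ratio $1+\eps$ at speed $1+\eps$ in quasi-polynomial time.
For minimizing energy under deadlines, Cohen-Addad et al.~\cite{CLMM} gave a linear program with non-preemption constraints. They also proved APX-hardness when the work depends on a processor that the scheduler chooses.

We use several known ideas.
Streams of tiny jobs that obstruct long ones go back to Kellerer et al.~\cite{KTW}.
Our non-preemption constraint is modeled on~\cite{BCK,CLMM}.
Our rounding combines job-dependent random quantiles~\cite{GQSSW}, independent rounding for energy~\cite{BKLLS}, and shared random thresholds as in~\cite{KT}.
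The hardness proof starts from a theorem of Manurangsi~\cite{Man} on bicliques.

\paragraph{Our Results and Organization of the Paper.}
Let $2\le\beta\le3$ and
\[
\mu=\mu(\beta)=\frac{(\beta-1)(7\beta-11)}{6(5\beta-7)} .
\]
In Section~\ref{se:lb} we assume the Small Set Expansion Hypothesis (SSEH) and show that, for every small constant $\eps$, ratio $1+\eps$ is $\mathcal{NP}$-hard to achieve with energy augmentation $\eps^{-\mu}/\log^{8}(1/\eps)$.
In particular, under SSEH and $\mathcal P\ne\mathcal{NP}$, no constant augmentation allows a PTAS.
In Section~\ref{se:lp} we give a randomized algorithm, polynomial for fixed $\eps$, with ratio $1+\eps$ and augmentation $O(\eps^{-\mu}\log^{20}(1/\eps))$.
Table~\ref{tb} compares the exponents. We conclude in Section~\ref{se:con}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l||c|c|c|c|c|c}
$\beta$ & 2 & 2.2 & 2.4 & 2.6 & 2.8 & 3\\ \hline\hline
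exponent in \cite{BCL} & 3 & 3.4 & 3.8 & 4.2 & 4.6 & 5\\
$\mu(\beta)$ & 0.167 & 0.220 & 0.271 & 0.320 & 0.369 & 0.417
\end{tabular}
\end{center}
\caption{Exponent of $1/\eps$ in the energy augmentation for ratio $1+\eps$.}
\label{tb}
\end{table}

\section{Problem Definition and Notation}

An instance of the \mr problem has a set of processors, a set of jobs and a budget $E$.
Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, at least one Map task and at least one Reduce task.
It has at most one task $T_{i,j}$ on processor $i$, of volume $v_{i,j}>0$.
Running this task in time $p$ consumes energy $v_{i,j}^\beta/p^{\beta-1}$.
A processor runs one task at a time, without interruption.
No task of $j$ starts before $r_j$, and no Reduce task starts before all Map tasks of its job have finished.
The \emph{cost} of a schedule is $\sum_jw_jC_j$, where $C_j$ is the time at which the last task of $j$ finishes. We write $OPT$ for the least cost with energy at most $E$.
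A \emph{$c$-energy $\rho$-approximation} returns a schedule of energy at most $cE$ and cost at most $\rho\cdot OPT$. A randomized one must do so with probability at least $1/2$.

SSEH~\cite{RS} states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are $\mathcal{NP}$-hard to distinguish in a regular weighted graph: some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

Throughout, $2\le\beta\le3$ and $\kappa=2/(\beta-1)\in[1,2]$.
Both proofs use a small parameter $\alpha>0$ and the number $P=\alpha^{3(2-\kappa)/(7-2\kappa)}$. Direct calculation gives
\begin{equation}\label{eq:P}
\alpha^{3/5}\le P\le1,\qquad P^{(7-2\kappa)/3}=\alpha^{2-\kappa},\qquad \alpha^{-1/\kappa}=(\alpha^3/P)^{-\mu}.
\end{equation}
Informally, both proofs concern the price of shortening the flow times $C_j-r_j$ by an $\alpha$ fraction on average.
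One can shorten every Reduce phase a little, or move the whole Reduce phase of a few jobs much earlier.
The two options are equally expensive when the Reduce phase is a $P$ fraction of the flow time, and the price is then $\eps\approx\alpha^3/P$.

Constants in asymptotic notation depend only on $\beta$.
Irrational quantities are computed to polynomially many bits, which the slack in our estimates absorbs.

\section{A Lower Bound}\label{se:lb}

\subsection{The Source Problem}

For a vertex set $S$ on one side of a bipartite graph, let $\mathcal N(S)$ be its set of neighbors. The \emph{density} of $S$ is the fraction of its side that it contains.

\begin{proposition}[{\cite[Lemma 9]{Man}}]\label{pr:man}
Assume SSEH. For every $\delta>0$, given a bipartite graph with $n$ vertices on each side, it is $\mathcal{NP}$-hard to distinguish whether it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ or contains no $K_{\delta n,\delta n}$.
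\end{proposition}

\begin{lemma}\label{le:graph}
Assume SSEH, fix an integer $t\ge1$ and let $\alpha=2^{-t}$. Given a bipartite graph with sides $V_1,V_2$ of equal size, it is $\mathcal{NP}$-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $S\subseteq V_1$ of density in $[\alpha/2,\alpha]$ has $\mathcal N(S)$ of density at most $2\alpha$.
\item[No:] Every $S\subseteq V_1$ of density at least $\alpha^2$ has $\mathcal N(S)$ of density at least $1/2$.
\end{description}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{pr:man} with $\delta=\alpha^2/(4t)$ and take the bipartite complement.
Either some set of density $1/2-\delta$ has neighbors of density at most $1/2+\delta$, or every set of density at least $\delta$ has non-neighbors of density at most $\delta$.
Now take the $t$-th power, in which two $t$-tuples are adjacent if they are adjacent in every coordinate.
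In the first case, the $t$-th power of the given set satisfies Yes.

In the second case, we claim that in the $k$-th power every set $S$ of density at least $2k\delta$ has non-neighbors of density at most $(2^k-1)\delta$. Taking $k=t$ then gives No.
The claim holds for $k=1$.
For $k>1$, call a vertex $a$ rich if $S_a=\{a':(a,a')\in S\}$ has density at least $2(k-1)\delta$.
Rich vertices have density at least $2\delta$.
By induction and Markov's inequality, all but a $(2^k-2)\delta$ fraction of the $(k-1)$-tuples $b'$ lie in $\mathcal N(S_a)$ for at least half of the rich $a$.
For such a $b'$, these vertices $a$ have density at least $\delta$. Hence $(b,b')\in\mathcal N(S)$ for all but a $\delta$ fraction of the vertices $b$.
\qed
\end{proof}

\subsection{The Reduction}

Let $t$ be a large constant and $\alpha=2^{-t}$. Given a graph as in Lemma~\ref{le:graph}, put
\[
\nu=|V_1|,\qquad w=\alpha^2/P,\qquad \eta=\alpha^4,\qquad d_k=2^{-k}\quad(0\le k\le t+5).
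\]
There is a processor $(a,k)$ for every $a\in V_1$ and every $k$. The budget is $E=3\nu(t+6)$.

Each $a\in V_1$ gives a \emph{long job} with release date $0$ and weight $w/\nu$.
Its task $k$ is on processor $(a,k)$ and has volume $d_k^{(\beta-1)/\beta}$, so it consumes energy $(d_k/p)^{\beta-1}$ when run in time $p$.
This task is a Map task if $d_k\ge P$ and a Reduce task otherwise.

For $0\le r<2$ define the nondecreasing functions
\[
f_k(r)=\min\left\{\frac{w}{64\,t\,\alpha^\kappa d_k^2},\ \frac1{2-r}\right\}.
\]
For each $b\in V_2$, each $k$ and each multiple $r$ of $\eta$ in $[0,2-2d_k)$ there is a \emph{short job} $(b,k,r)$, with release date $r$ and weight $\eta f_k(r)/\nu$.
It has a Map task on $(a,k)$ for every neighbor $a$ of $b$. It also has one Map task and one Reduce task on two private processors.

Choose $\zeta>0$ so that $\zeta$ times the total weight of all jobs is at most $\alpha w/8$.
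All tasks of short jobs have one common volume, small enough that they can be run in total time $\zeta$ with total energy at most $1$.
The instance has polynomial size.
Let $R$ be the sum of $w_jr_j$ over the short jobs. Since $f_k(r)\le1/(2-r)$, we have $R=O(t^2)$.

\begin{lemma}\label{le:yes}
In the Yes case, $OPT\le R+2w-\alpha w/4$.
\end{lemma}
\begin{proof}
Run the tasks of each long job consecutively from time $0$, in order of increasing $k$.
Task $k$ takes time $d_k$ if $a\notin S$, and time $\ell_k=\alpha^{\kappa/2}d_k$ if $a\in S$.
Its energy is $1$ or $1/\alpha$, respectively, so the long jobs consume at most $2\nu(t+6)$.
All long jobs finish by time $2$, and those in $S$ finish by time $1$. Their cost is at most $2w-\alpha w/2$.

First treat the tasks of short jobs as instantaneous.
For $a\notin S$, task $k$ starts at $2-2d_k$ and delays no short job.
For all $a\in S$, task $k$ occupies the same interval of length $\ell_k\ge\eta$.
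So for each $b\in\mathcal N(S)$ and each $k$, at most $2\ell_k/\eta$ short jobs wait, each for time at most $\ell_k$.
Their weighted waiting time is at most $w/(32t\nu)$.
Summing over at most $2\alpha\nu$ vertices $b$ and at most $2t$ values of $k$ gives at most $\alpha w/8$.
Finally, giving the short tasks their positive lengths delays each job by at most $\zeta$, which adds at most $\alpha w/8$.
\qed
\end{proof}

The next lemma says that a long job can finish early only by running a sizeable task among short jobs of sizeable weight.

\begin{lemma}\label{le:task}
Suppose that a long job finishes by time $2-\Delta$, where $\alpha/16\le\Delta\le1$. Then for some $k$ and $r_0$ its task $k$ runs within $[r_0,2-2d_k]$ and
\[
f_k(r_0)\,d_k^2=\Omega\big((w/t)(\Delta/\alpha)^\kappa\big).
\]
\end{lemma}
\begin{proof}
As $\Delta\le1$, the first term in the definition of $f_k$ is large enough. By~(\ref{eq:P}),
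\[
H:=w(\Delta/\alpha)^\kappa=\Delta^\kappa\alpha^{2-\kappa}/P=(\Delta^2)^{\kappa-1}(\Delta P^{2/3})^{2-\kappa},
\]
and it remains to ensure that $d_k^2/(2-r_0)=\Omega(H)$.

Let the last Map task finish at time $2-\Delta_1$, so $\Delta_1\ge\Delta$.
The largest $d_k\le\min\{\Delta,P\}/2$ belongs to a Reduce task, which runs within $[2-\Delta_1,2-2d_k]$.
For this choice, $d_k^2/(2-r_0)=\Omega(\min\{\Delta,P\}^2/\Delta_1)$.
If $\Delta_1\le4P$, this is $\Omega(\Delta^2/P)$, which is $\Omega(H)$ because $\Delta\ge\alpha/16$.

Now let $\Delta_1>4P$.
The largest $d_k\le\Delta_1/2$ belongs to a Map task, which runs within $[0,2-2d_k]$ and gives the value $\Omega(\Delta_1^2)$.
So it suffices to show that
$V=\max\{\Delta_1^2,\ \min\{\Delta,P\}^2/\Delta_1\}$ is at least both $\Delta^2$ and $\Delta P^{2/3}$.
The first bound is clear. For the second there are three cases.
\begin{itemize}
\item If $\Delta_1\ge P^{2/3}$, then $V\ge\Delta_1^2\ge\Delta P^{2/3}$.
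\item If $\Delta\le P$, the geometric mean of the two terms gives $V\ge\Delta\sqrt{\Delta_1}\ge\Delta P^{2/3}$.
\item Otherwise $P<\Delta\le\Delta_1<P^{2/3}$, and $V\ge P^{4/3}\ge\Delta P^{2/3}$. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{le:no}
Let $c=(\alpha t^6)^{-1/\kappa}$. In the No case, every schedule of energy at most $cE$ has cost at least $R+2w-\alpha w/8$.
\end{lemma}
\begin{proof}
Call $\max\{0,2-C_a\}$ the gain of long job $a$, and let $\Gamma$ be the average gain.
Let $F$ be the sum of $w_j(C_j-r_j)$ over the short jobs.
The cost is at least $R+F+2w-w\Gamma$. It therefore suffices to prove $F\ge w\Gamma$ when $\Gamma>\alpha/8$.

Gains of at most $\alpha/16$ contribute less than $\Gamma/2$ to the average.
The other gains fall into the $t+5$ ranges $(\Delta,2\Delta]$ with $\Delta=\alpha/16,\alpha/8,\dots,1$.
Hence one range contains a fraction $\varphi$ of the long jobs with $\varphi\Delta=\Omega(\Gamma/t)$.
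At least half of these jobs consume energy at most $2cE/(\varphi\nu)=O(ct/\varphi)$ each. Let $S$ be the set of those that do.
Its density is $\Omega(\alpha/t)$, which exceeds $\alpha^2$, so $|\mathcal N(S)|\ge\nu/2$.
The processing time $p$ of task $k$ of a job in $S$ satisfies
\[
p^2=\Omega\big(d_k^2\,(\varphi/(ct))^\kappa\big).
\]
In particular $p=\Omega(\alpha^3/t^2)$, so $p\ge4\eta$.

For each $b\in\mathcal N(S)$, choose a neighbor $a\in S$ and the task $k$ given by Lemma~\ref{le:task}.
At least $p/(4\eta)$ jobs $(b,k,r)$ are released after this task starts and no later than its midpoint.
Each needs processor $(a,k)$, and so waits for time at least $p/2$.
They contribute at least $f_k(r_0)p^2/(8\nu)$ to $F$.
Summing over $b$, and using $1\le\kappa\le2$ and $\Gamma/\alpha>1/8$, we get
\[
F=\Omega\left(\frac wt\Big(\frac{\varphi\Delta}{\alpha ct}\Big)^{\kappa}\right)
=\Omega\left(\frac{w\,(\Gamma/\alpha)^\kappa}{t^{1+2\kappa}c^\kappa}\right)
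=\Omega\left(\frac{w\Gamma}{\alpha t^5c^\kappa}\right)=\Omega(t\,w\Gamma).
\]
For large $t$ this is at least $w\Gamma$.
\qed
\end{proof}

\begin{theorem}\label{th:lb}
Assume SSEH and let $2\le\beta\le3$. For every sufficiently small constant $\eps>0$, it is $\mathcal{NP}$-hard to compute a $\big(\eps^{-\mu}/\log^8(1/\eps)\big)$-energy $(1+\eps)$-approximation for the \mr problem.
\end{theorem}
\begin{proof}
Take the largest $t$ with $\alpha^3/(Pt^3)\ge\eps$. Then $t=\Theta(\log(1/\eps))$ and $\alpha^3/P=\Theta(\eps t^3)$.
The bounds of Lemmas~\ref{le:no} and~\ref{le:yes} have ratio $1+\Omega(\alpha w/t^2)=1+\Omega(\eps t)$, which exceeds $1+\eps$.
So a $c$-energy $(1+\eps)$-approximation distinguishes the cases of Lemma~\ref{le:graph}.
By~(\ref{eq:P}), $c=\Theta(\eps^{-\mu}t^{-3\mu-6/\kappa})$, and $3\mu+6/\kappa<8$.
\qed
\end{proof}

\section{A Matching Linear Programming Approach}\label{se:lp}

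It suffices to obtain ratio $1+O(\eps)$ when $\eps=1/N$, $N=2^L$ and $L$ is large.
Define $\alpha$ by $\alpha^3/P=\eps$.
Let $s\in[\alpha^{-1/2},2\alpha^{-1/2})$ and $K\in[L^4,2L^4)$ be powers of two. Put $\lambda=P^{2/3}\sqrt N$ and $\varphi=1024\,\alpha/P^{2/3}<1$.
From~(\ref{eq:P}) we get $s^{\beta-1}=\Theta(\eps^{-\mu})$ and
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha\sqrt{N/P}\le s\le\lambda\le\sqrt N,\\
\varphi\lambda^{\beta-1}=O(s^{\beta-1}),\qquad
(\sqrt N/s)^{\beta-1}\le s\cdot s^{\beta-1}.
\end{gathered}
\end{equation}
To check the second line, raise both sides to the power $\kappa$. Its first relation becomes $\alpha^{\kappa-3}P^{(7-2\kappa)/3}=O(s^2)$. Its second becomes $N\le s^{4+\kappa}$, which follows from $P\le\alpha^{(2-\kappa)/2}$.

\subsection{Discretization of Time}

Within the budget, every task takes time at least $p_{\min}=(v_{\min}^\beta/E)^{1/(\beta-1)}$, where $v_{\min}$ is the least volume.
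We add $\eps p_{\min}$ to all release dates, which increases $OPT$ by a factor of at most $1+\eps$.

We work on a logarithmic axis, where the point $u$ stands for the time $\tau(u)=(1+\eps)^u$.
From now on, intervals and lengths refer to this axis. For $0\le d\le N$,
\begin{equation}\label{eq:tau}
\eps d\,\tau(u)/2\le\tau(u)-\tau(u-d)\le\eps d\,\tau(u).
\end{equation}
Hence, if $T_{i,j}$ runs for a length $p=O(N)$ within distance $O(N)$ of $u$, its energy is within a constant factor of
$\mathcal E_{i,j}(p,u)=v_{i,j}^\beta/(\eps\tau(u)p)^{\beta-1}$.
Let $\rho_j$ be the least integer with $\tau(\rho_j)\ge r_j$.

A \emph{scenario} of job $j$ is a pair $\omega=(M,D)$ of integers with $\rho_j\le M\le D$. We call $D$ its \emph{deadline}.
The \emph{window} of a Map task is $[\rho_j,M]$, and that of a Reduce task is $[M,D]$.

A \emph{placement} $\pi$ has a \emph{level} $h\in\{0,\dots,L\}$, an interval $I_\pi$ with integer endpoints, and a \emph{size} $\sigma_\pi\le1$ that is a power of two.
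The interval has length $4\cdot2^h$ if $h\ge1$ and is a single point if $h=0$.
A placement is either \emph{heavy} or \emph{light}, and heavy ones have $h\ge1$ and $\sigma_\pi=1$.
Its \emph{normal length} and \emph{emergency length} are
\[
p_\pi=\begin{cases}2^h/s&\text{if $\pi$ is heavy,}\\ \sigma_\pi2^{h/2}&\text{if $\pi$ is light,}\end{cases}
\qquad\qquad p'_\pi=\frac{\sigma_\pi2^hs}{\sqrt N}.
\]
The \emph{charge} for giving $\pi$ to $T_{i,j}$ is
$E_{i,j,\pi}=\mathcal E_{i,j}(p_\pi,u)+\mathcal E_{i,j}(p'_\pi,u)/s$,
where $u$ is the left endpoint of $I_\pi$.

By~\cite[Proposition 1]{BCL}, every optimal schedule ends by a computable time $t_{\max}$ of polynomial bit length.
We only need intervals between $\min_j\rho_j$ and $\lceil\log_{1+\eps}t_{\max}\rceil$, and sizes $\Omega(\eps p_{\min}/t_{\max})$.
So there are polynomially many scenarios and placements.

\subsection{Linear Programming Relaxation}

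Fix an optimal schedule. Let $M_j^*$ and $D_j^*$ be the points at which the Map phase and the whole of job $j$ end, rounded up to integers.
Call $j$ \emph{big} if it consumes more than $\alpha E$ in this schedule.
There are fewer than $1/\alpha$ big jobs. We guess them and their values $D_j^*$ by enumeration, and allow a big job only scenarios with $D=D_j^*$.
Put $\alpha_j=0$ for big jobs and $\alpha_j=\alpha$ for the others.

The variable $x_{j,\omega}\ge0$ is the probability of scenario $\omega$.
For each $\pi$ whose interval lies in the window of $T_{i,j}$ under $\omega$, the variable $y_{i,j,\omega,\pi}\ge0$ is the probability of using both $\omega$ and $\pi$.
Write $y_{i,j,\pi}=\sum_\omega y_{i,j,\omega,\pi}$.
For a large constant $C$, let $E'=Cs^{\beta-1}E$ and $\Lambda=CL^2$.
\begin{align}
&(LP):\ \text{minimize }\sum_jw_j\sum_{\omega=(M,D)}x_{j,\omega}\Big(\tau(D)+4\alpha_j\big(\tau(D)-\tau(\rho_j)\big)\Big)\notag\\
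&\sum_\omega x_{j,\omega}=1\quad\forall j,\qquad\qquad\sum_\pi y_{i,j,\omega,\pi}=x_{j,\omega}\quad\forall T_{i,j},\omega\label{lp1}\\
&\sum_{i,j,\pi}E_{i,j,\pi}\,y_{i,j,\pi}\le E'\label{lp2}\\
&\sum_{i,\pi}E_{i,j,\pi}\,y_{i,j,\omega,\pi}\le E'x_{j,\omega}\qquad\forall j,\omega\label{lp3}\\
&\sum_j\ \sum_{\pi\text{ of level }h,\ u\in I_\pi}\sigma_\pi\,y_{i,j,\pi}\le\Lambda\qquad\forall i,h,\ u\in\mathbb Z\label{lp4}\\
&\sum_{j'}\sum_{\substack{\pi\text{ heavy}\\ I_\pi\supseteq[\rho_j-1,\rho_j+2^h]}}\!\!y_{i,j',\pi}\le\Lambda\!\!\sum_{\omega:\,D\ge\rho_j+2^{h-1}}\!\!x_{j,\omega}\qquad\forall T_{i,j},\ 1\le h\le L\label{lp5}
\end{align}
We call the left side of~(\ref{lp4}) a \emph{load}.
Constraint~(\ref{lp5}) says that a job must wait if it is released while one of its processors runs a long task.
The term with $\alpha_j$ in the objective is a \emph{surcharge} that will pay for the rounding.
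We show that the optimal schedule can be shortened enough to cover it.

First cut every task of length more than $N$ down to its last $N$ units. This multiplies its energy by at most $2^{\beta-1}$.
Let a task now occupy $[b-p^*,b]$. We give it an \emph{initial placement} as follows.
\begin{itemize}
\item If $p^*<20$, it is light, of level $0$, at the point $\lceil b\rceil$, with size $p^*/20$.
\item Otherwise it is heavy, with an interval inside the first half of $[b-p^*,b]$ and the largest possible level. Thus $2^h=\Theta(p^*)$.
\end{itemize}
Here and below, sizes are rounded down to powers of two.
The initial placements lie in the windows of $(M_j^*,D_j^*)$ and have loads $O(1)$. The heavy ones on a processor have disjoint interiors.

Call a placement \emph{$\lambda'$-good} for a task if it lies within distance $O(N)$ of the task, $\sigma_\pi2^h=\Omega(p^*)$, and $p_\pi=\Omega(p^*/\lambda')$.
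For $\lambda'\ge s$, the last relation of~(\ref{eq:par}) shows that its charge is $O(\lambda'^{\,\beta-1})$ times the energy of the task.
The initial placements are $s$-good.

\begin{lemma}\label{le:shift}
Let $W\in[2,N]$ be a power of two, let $\Delta\in[1,W]$ be an integer, and let $\lambda'\ge s$ satisfy $\Delta=O(\lambda'\sqrt W)$.
Consider a set of tasks, each of whose windows $[\ell,r]$ under $(M_j^*,D_j^*)$ has length at least $8W$.
They can be given $\lambda'$-good placements in $[\ell,r-\Delta]$ with loads $O(L)$.
Moreover, each heavy interval used is an initial one of the same processor, and it is used at most twice.
\end{lemma}
\begin{proof}
Initial placements that end by $r-\Delta$ are kept.
The other placements of level $0$ are moved left by $\Delta$, which keeps their loads $O(1)$.
Each remaining task is heavy, and the first half of its execution ends after $r-\Delta$. Hence $p^*<2\Delta$, and its interval lies in $[r-2\Delta,r]$.

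Group the remaining tasks by processor, level $h$ and $k=\lfloor r/W\rfloor$.
Sort each group from left to right, and put $m=\lceil\Delta/2^h\rceil$.
For $n>m$, the $n$-th task takes the initial interval of the $(n-m)$-th.
This interval ends at least $\Delta$ before its own, and it starts no earlier than $kW-2\Delta\ge r-3W\ge\ell$.

The first $m$ tasks have total length $O(\Delta)$.
Each gets a light placement of level $\log_2W$, with interval $[(k-5)W,(k-1)W]\subseteq[\ell,r-\Delta]$ and size $p^*/(2\Delta)$.
This is $\lambda'$-good because $W\ge\Delta$ and $\sqrt W/\Delta=\Omega(1/\lambda')$.
These sizes add up to $O(1)$ in each group. On each processor, a point lies in the new light intervals of $O(L)$ groups.
\qed
\end{proof}

\begin{lemma}\label{le:lp}
For the correct guess, (LP) has value at most $(1+O(\eps))OPT$.
\end{lemma}
\begin{proof}
Big jobs and jobs with $D_j^*-\rho_j<2/\alpha$ keep the scenario $(M_j^*,D_j^*)$ and their initial placements. Their surcharge is at most $8\eps\tau(D_j^*)$.

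For any other job, let $G\ge1/\alpha$ be the largest power of two not exceeding $\min\{D_j^*-\rho_j,N\}$.
With a deadline of at most $D_j^*$, its surcharge is at most $8\alpha\eps G\tau(D_j^*)$.
By~(\ref{eq:tau}), this is covered if we lower the deadline by $16\alpha G$ in expectation, and never by more than $G/2$.
We treat together all jobs that have the same $G$ and fall in the same one of the following two cases.

\emph{Case 1: $D_j^*-M_j^*\ge PG/4$.}
Let $\Delta=\lceil16\alpha G\rceil$, and let $W$ be the largest power of two not exceeding $PG/32$.
Then $\Delta\le W$, since $\alpha/P\le\alpha^{2/5}$ is small. Also $\Delta/\sqrt W=O(\alpha\sqrt{N/P})=O(s)$.
Apply Lemma~\ref{le:shift} to the Reduce tasks with $\lambda'=s$, and use the scenario $(M_j^*,D_j^*-\Delta)$.

\emph{Case 2: $D_j^*-M_j^*<PG/4$.}
Now $M_j^*-\rho_j\ge3G/4$.
Let $W=G/16$, and let $\Delta$ be the largest power of two not exceeding $P^{2/3}G/16$. Then $\Delta\ge16$ and $\Delta/\sqrt W=O(\lambda)$.
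Apply Lemma~\ref{le:shift} to the Map tasks with $\lambda'=\lambda$.

Each Reduce task has $p^*\le PG$. Give it the light placement with interval $[M_j^*-\Delta,M_j^*-\Delta/2]$ and size $p^*/(PG)$.
Its level satisfies $2^h=\Delta/8=\Theta(P^{2/3}G)$. So $\sigma_\pi2^h=\Omega(p^*)$ and $p_\pi=\Omega(p^*/(P^{2/3}\sqrt G))$, and it is $\lambda$-good.

With probability $\varphi$, use these placements and the scenario $(M_j^*-\Delta,M_j^*-\Delta/2)$.
Otherwise use the initial placements and $(M_j^*,D_j^*)$.
The deadline drops by at least $\varphi\Delta/2\ge16\alpha G$ in expectation.
On one processor, the Reduce tasks whose new intervals contain a given point were executed in a range of length $O(P^{2/3}G)$.
They therefore add $O(\varphi P^{-1/3})=O(\alpha/P)=O(1)$ to the load.

We now check the constraints. Let $E_j$ be the energy of job $j$ in the optimal schedule.
The charge of a scenario is $O(s^{\beta-1}E_j)$, except for the new scenario of Case~2, whose charge is $O(\lambda^{\beta-1}E_j)$.
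That scenario has probability $\varphi$, and its job has $E_j\le\alpha E\le\varphi E$.
So~(\ref{eq:par}) gives both~(\ref{lp2}) and~(\ref{lp3}).
There are $O(L)$ classes of jobs, and each adds $O(L)$ to a load, which gives~(\ref{lp4}).

Suppose that the left side of~(\ref{lp5}) is positive.
Then one initial heavy interval on processor $i$ contains $[\rho_j-1,\rho_j+2^h]$, and it is used $O(L)$ times.
In the optimal schedule, the task occupying it starts before $r_j$, so $T_{i,j}$ runs after it and $D_j^*>\rho_j+2^h$.
We lowered the deadline of $j$ by at most $(D_j^*-\rho_j)/2$. Hence the right side equals $\Lambda$.

Finally, $\tau(D_j^*)$ is at most $1+\eps$ times the optimal completion time of $j$.
\qed
\end{proof}

\subsection{The Algorithm}

Take an optimal solution of (LP). Let $X_j$ be the deadline of a scenario drawn according to $x_{j,\cdot}$.
The rounding has five steps.

\paragraph{Step 1: Deadlines.}
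Independently for each job, draw $\theta_j$ uniformly from $(0,1/2]$ and put $\theta_j'=\max\{\theta_j,\alpha\}$.
Let $D_j$ be the least integer with $\Pr[X_j\le D_j]\ge\theta_j'$. Let $M_j$ be a median of $M$ conditioned on $D\le D_j$.
For a Map task, let $\hat y_{i,j,\cdot}$ be the distribution of its placement conditioned on $D\le D_j$ and $M\le M_j$.
For a Reduce task, condition on $D\le D_j$ and $M\ge M_j$.
These placements lie in $[\rho_j,M_j]$ and $[M_j,D_j]$, respectively.
Both events have probability at least $\theta_j'/2$, and $\Ex[1/\theta_j']=O(L)$. Therefore
\begin{equation}\label{eq:hat}
\hat y_{i,j,\pi}\le2y_{i,j,\pi}/\alpha,\qquad\Ex[\hat y_{i,j,\pi}]=O(L)\,y_{i,j,\pi}.
\end{equation}

\paragraph{Step 2: Sites and slots.}
Draw $\xi$ uniformly from $\{0,\dots,2N-1\}$.
Every integer is a \emph{site} of level $0$. For $1\le h\le L$, the sites of level $h$ are the points $\xi+k2^h$ with $k$ odd.
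Sites of different levels count as different even if they are at the same point.
A site $u$ of level $h\ge1$ has the \emph{slot} $B=[u,u+2^h/(sK)]$.
Since $sK\ge4$ is a power of two, we have the following.
\begin{itemize}
\item[(F1)] Two distinct slots have disjoint interiors, or one lies in the interior of the other.
\item[(F2)] For a slot $B=[u,u']$, the interval $(u,u']$ contains at most $|B|/2^{h'}$ sites of level $h'$. In particular it contains none if $2^{h'}>|B|$.
\end{itemize}
A placement of level $0$ is \emph{attached} to the level-$0$ site at its point.
A placement of level $h\ge1$ is attached to the first site $u$ of level $h$ strictly after its left endpoint. Then
\begin{equation}\label{eq:margin}
[u-1,u+2^{h+1}]\subseteq I_\pi .
\end{equation}

Let $z_{i,B}$ be the sum of $y_{i,j,\pi}$ over all $j$ and all heavy $\pi$ attached to the site of $B$. By~(\ref{lp4}), $z_{i,B}\le\Lambda$.
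Put $q_{i,B}=\min\{1,Kz_{i,B}/\alpha\}$.
For each slot, draw an independent uniform $U_B\in(0,1]$, shared by all processors.
The slot is \emph{active on processor $i$} if $U_B\le q_{i,B}$. It is \emph{active for job $j$} if it is active on some processor that has a task of $j$.

\paragraph{Step 3: Placements.}
Let $g_{i,\pi}=1$ for light $\pi$.
For heavy $\pi$ with slot $B$, let $g_{i,\pi}=1/q_{i,B}$ if $B$ is active on $i$, and $g_{i,\pi}=0$ otherwise.
Put $Z_{i,j}=\sum_\pi\hat y_{i,j,\pi}g_{i,\pi}$.
If $Z_{i,j}\ge1/2$, task $T_{i,j}$ chooses $\pi$ with probability $\hat y_{i,j,\pi}g_{i,\pi}/Z_{i,j}$.
Otherwise the task \emph{fails}. It then chooses $\pi$ with probability $\hat y_{i,j,\pi}$, and from now on treats it as light, with normal length $\sigma_\pi2^{h/2}$.
The tasks make these choices independently.

A heavy task is put in the slot of its site, and a light task at the point of its site.
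The \emph{congestion} $A$ of a task is the total size of the placements chosen on its processor that are attached to its site.

\paragraph{Step 4: Conflicts.}
For each job $j$, define a nondecreasing map $m_j$ of the axis.
It sends the interior of each maximal slot $[u,u']$ that is active for $j$ to $u$ if $\rho_j\le u$, and to $u'$ otherwise. It fixes all other points.
A task of $j$ whose site lies in such an interior is \emph{moved} to the image of its site.

The \emph{base length} of a task is its emergency length if it is moved, and its normal length otherwise.
We allot to each task its base length divided by $K\max\{1,A\}$.
On each processor, the unmoved heavy tasks of a slot then fit in that slot, and we lay them out consecutively.
All other tasks are for the moment located at single points, and we call them \emph{point tasks}.

\paragraph{Step 5: Pauses.}
Create a \emph{pause} of length $4\cdot2^{h/2}/K$ at each site of level $h$. Create one of length $2\cdot2^h/(K\sqrt N)$ at the right end of each slot of level $h$.
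Writing $(u,b)$ for a pause of length $b$ at $u$, define
\[
\psi(t)=t+\sum_{(u,b):\,u\le t}\max\{0,\ b-4(t-u)/K\}.
\]
The point tasks at $u$ run during the jump $[\psi(u^-),\psi(u)]$, with the Map tasks in its first half and the Reduce tasks in its second half.
An unmoved heavy task laid out in $[t,t']$ runs during $[\psi(t),\psi(t'^-)]$.

\begin{lemma}\label{le:feas}
The rounding produces a valid schedule with $C_j\le\tau(\psi(m_j(D_j)))$.
Each task runs within distance $O(N)$ of its placement, for at least half of its allotted length.
\end{lemma}
\begin{proof}
The pauses form $2L+1$ periodic families.
The term of a pause of level $h$ vanishes after distance at most $2^{h/2}$, which is at most the period.
So each family has at most one positive term at any point.
Hence $\psi$ has slope at least $1-4(2L+1)/K\ge1/2$ between its jumps, and $t\le\psi(t^-)\le\psi(t)\le t+\sqrt N$.

Fix a processor. The unmoved light tasks at a site of level $h$ have total allotted length at most $2^{h/2}/K$.
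By (F2), the tasks moved to the ends of a slot $B$ of level $h$ have total allotted length at most
\[
\sum_{h'=0}^L\frac{|B|}{2^{h'}}\cdot\frac{2^{h'}s}{K\sqrt N}=\frac{(L+1)2^h}{K^2\sqrt N}\le\frac{2^h}{K\sqrt N}\le\frac{2^{h/2}}K .
\]
So the point tasks fit in either half of their jump. This proves the second statement.

Suppose that a slot $B$ holds an unmoved heavy task on processor $i$.
Then $B$ is active on $i$, and so it is active for every job with a task on $i$.
By Step~4 and (F1), the interior of $B$ contains no point task of $i$ and no other slot holding an unmoved heavy task of $i$.
Thus the tasks on a processor do not overlap.

Regard each heavy task as occupying its whole slot.
Before Step~4, by~(\ref{eq:margin}), the Map tasks of $j$ lie in $[\rho_j,M_j]$ and its Reduce tasks lie in $[M_j,D_j]$.
By (F1), Step~4 applies $m_j$ to both endpoints of every task of $j$.
The maps $m_j$ and $\psi$ are nondecreasing, $m_j(\rho_j)\ge\rho_j$, and Map tasks come first within a jump.
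This gives the release dates, the precedence constraints and the bound on $C_j$.
\qed
\end{proof}

Let $Y=\sum_jw_j\max\{0,C_j-\tau(D_j)\}$.
The idea of the next lemma is that, by~(\ref{lp5}), a job can be pushed past its deadline in Step~4 only if $X_j$ is spread out. In that case Step~1, which samples from the lower half of the distribution, has already saved more than the push costs.

\begin{lemma}\label{le:cost}
$\Ex\big[\sum_jw_j\tau(D_j)+4Y\big]$ is at most $1+O(\eps)$ times the value of (LP).
\end{lemma}
\begin{proof}
Fix $j$, and let $w_jLP_j$ be its term in the objective.
Let $Q$ be the quantile function of $\tau(X_j)$, and let $\delta_j=\Ex|\tau(X_j)-Q(1/2)|$.
Then $2\int_0^{1/2}Q=\Ex[\tau(X_j)]-\delta_j$.
Replacing $\theta_j$ by $\theta_j'$ changes nothing for a big job.
For any other job it adds at most $2\alpha(Q(\alpha)-\tau(\rho_j))\le4\alpha(\Ex[\tau(X_j)]-\tau(\rho_j))$. Hence
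\begin{equation}\label{eq:gain}
\Ex[\tau(D_j)]\le LP_j-\delta_j .
\end{equation}

We first bound the delay caused by pauses.
The integer $D_j$ is independent of $\xi$.
A family of level $h$ has a positive term at $D_j$ with probability at most $2^{-h/2}$, and that term is at most $4\cdot2^{h/2}/K$.
So $\Ex[\psi(D_j)-D_j\mid D_j]\le4(2L+1)/K\le1$, and
\begin{equation}\label{eq:pause}
\Ex[\tau(\psi(D_j))-\tau(D_j)]=O(\eps)\,\Ex[\tau(D_j)].
\end{equation}

Next, $m_j(D_j)>D_j$ only if some slot $B=[u,u']$ is active for $j$, with $u<\rho_j\le D_j<u'=m_j(D_j)$.
The pause at the right end of $B$ has length at most $2|B|$, because $s\le\sqrt N$.
By (F1) and (F2), the other pauses in $(u,u']$ have total length $O(L|B|/K)$.
So $\psi(u')-\psi(D_j)=O(|B|)$. If $B$ has level $h$, the additional delay is therefore $O(\eps\tau(\rho_j)2^h/(sK))$.

Fix $h$, and put $\chi^-=\Pr[X_j<\rho_j+2^{h-2}]$ and $\chi^+=\Pr[X_j\ge\rho_j+2^{h-1}]$.
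The integer $\rho_j$ lies in the interior of a slot $B$ of level $h$ with probability at most $1/(sK)$. Condition on such a $\xi$.
By~(\ref{eq:margin}) and~(\ref{lp5}), $z_{i,B}\le\Lambda\chi^+$ on every processor $i$ of $j$.
As $U_B$ is shared by these processors, $B$ is active for $j$ with probability at most $K\Lambda\chi^+/\alpha$.
Also, $D_j<u'$ implies $\theta_j\le\chi^-$, which has probability at most $2\chi^-$.
So both events occur with probability at most $(K\Lambda/\alpha)\min\{\chi^-,\chi^+\}$. On the other hand,
\begin{align*}
\delta_j&\ge\min\{\chi^-,\chi^+\}\big(\tau(\rho_j+2^{h-1})-\tau(\rho_j+2^{h-2})\big)\\
&=\Omega\big(\min\{\chi^-,\chi^+\}\,\eps\tau(\rho_j)2^h\big).
\end{align*}
Summed over the $L$ levels, the expected additional delay is thus
\[
O\Big(\frac{LK\Lambda}{\alpha(sK)^2}\Big)\delta_j=O(L^3/K)\,\delta_j\le\delta_j/4 .
\]
Together with~(\ref{eq:gain}) and~(\ref{eq:pause}), this proves the lemma.
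\qed
\end{proof}

Call a task \emph{crowded} if its congestion exceeds $K$.
Let $\hat E=\sum_{i,j,\pi}E_{i,j,\pi}\hat y_{i,j,\pi}$, which depends only on $\theta=(\theta_j)_j$.

\begin{lemma}\label{le:energy}
\begin{enumerate}
\item[(a)] $\Pr[\hat E>KE']\le2^{-K/2}$.
\item[(b)] Given $\theta$, the tasks that are not crowded have expected energy $O(K^4\hat E)$.
\item[(c)] The crowded tasks have expected energy at most $\eps^2E'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two standard Chernoff bounds for a sum $Z$ of independent variables in $[0,1]$. They are $\Pr[Z\ge k]\le2^{-k}$ for $k\ge6\Ex[Z]$, and $\Pr[Z\le\Ex[Z]-k]\le\exp(-k^2/(2\Ex[Z]))$ for $k>0$.

(a) The contributions of the jobs to $\hat E$ are independent.
By~(\ref{lp3}), the Map tasks of a job contribute at most $E'$, and so do its Reduce tasks.
By~(\ref{lp2}) and~(\ref{eq:hat}), $\Ex[\hat E]=O(L)E'$.
Apply the first bound to $\hat E/(2E')$.

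(b) Given $\theta$ and $\xi$, the variable $Z_{i,j}$ has mean $1$.
Its random part is a sum of independent terms, one for each slot with $0<q_{i,B}<1$. By~(\ref{eq:hat}), each term lies in $[0,2/K]$.
So a task fails with probability at most $e^{-K/16}\le1/N$.
It thus chooses $\pi$ and fails with probability at most $\hat y_{i,j,\pi}/N$. It chooses $\pi$ without failing with probability at most $2\hat y_{i,j,\pi}$.
Failure divides the normal length by at most $\sqrt N$, so it multiplies the corresponding energy by at most $N$.

A task with a placement $\pi$ of level $h$ can be moved only if $I_\pi$ meets a slot $B$ with $|B|\ge2^h$, by (F2).
This event depends only on $\xi$.
For slots of level $h'$, it holds for at most $|I_\pi|+|B|+1\le6|B|$ of the residues of $\xi$ modulo $2^{h'+1}$.
So its probability is at most $3L/(sK)\le1/s$.

By the definition of the charge, the expected energy at the base lengths is therefore $O(\hat E)$.
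By Lemma~\ref{le:feas}, a task that is not crowded runs for at least a $1/(2K^2)$ fraction of its base length. As $\beta-1\le2$, the claim follows.

(c) Condition on $\xi$ and on all $U_B$, but not on $\theta$.
The choices of different jobs are then independent, and each job has at most one task on a processor.
By~(\ref{eq:hat}), $T_{i,j}$ chooses $\pi$ with probability $O(L)\,y_{i,j,\pi}(1+g_{i,\pi})$.
Whenever $q_{i,B}>0$, we have $z_{i,B}/q_{i,B}\le\Lambda$. With~(\ref{lp4}), this shows that the expected total size at any site of a processor is $O(L\Lambda)\le K/12$.
So, given that a task chooses $\pi$, its congestion satisfies $\Pr[A>k]\le2^{1-k}$ for $k\ge K$.
It follows that $\Ex[A^2\cdot\mathbf 1_{A>K}]\le2^{-K/2}$.

A crowded task has energy $O(K^2A^2N\,E_{i,j,\pi})$, whether or not it fails or is moved.
Summing over tasks and placements, and using $\Ex[g_{i,\pi}]\le1$ and~(\ref{lp2}), gives $O(K^2NL\,2^{-K/2})E'\le\eps^2E'$.
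\qed
\end{proof}

\begin{theorem}\label{th:ub}
Let $2\le\beta\le3$. For every fixed $\eps\in(0,1/2)$, the \mr problem has a randomized polynomial time $O(\eps^{-\mu}\log^{20}(1/\eps))$-energy $(1+\eps)$-approximation algorithm.
\end{theorem}
\begin{proof}
Consider the correct guess, and let $\Phi=\sum_jw_j\tau(D_j)+4\Ex[Y\mid\theta]$.
By Lemmas~\ref{le:lp} and~\ref{le:cost}, $\Ex[\Phi]\le(1+O(\eps))OPT$.
By Markov's inequality, $\Phi\le(1+\eps)\Ex[\Phi]$ with probability at least $\eps/2$.
By Lemma~\ref{le:energy}(a), this holds together with $\hat E\le KE'$ with probability at least $\eps/3$.

Fix such a $\theta$. Markov's inequality and Lemma~\ref{le:energy}(b) show that, with probability at least $1/2$, both $Y\le4\Ex[Y\mid\theta]$ and the tasks that are not crowded consume $O(K^5E')$.
By Lemma~\ref{le:energy}(c), the unconditional probability that the crowded tasks consume more than $E'$ is at most $\eps^2$.
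So with probability at least $\eps/6-\eps^2\ge\eps/7$, the cost is at most $\Phi\le(1+O(\eps))OPT$ and the energy is $O(K^5E')=O(\eps^{-\mu}L^{20})E$.

For each guess for which (LP) is feasible, we repeat the rounding $7N$ times. We return the cheapest schedule found that meets the energy bound.
This succeeds with probability at least $1/2$.
The number of guesses is a polynomial in the input size and $N$, raised to the power $O(1/\alpha)$.
Rescaling $\eps$ by a constant completes the proof.
\qed
\end{proof}

Theorems~\ref{th:lb} and~\ref{th:ub} together give the following.

\begin{corollary}
Assume SSEH and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, and let $2\le\beta\le3$.
For small fixed $\eps$, the least energy augmentation with which a randomized polynomial time algorithm attains ratio $1+\eps$ for the \mr problem is $\eps^{-\mu(\beta)}$, up to a factor $\log^{O(1)}(1/\eps)$.
\end{corollary}

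\section{Conclusions}\label{se:con}

For $2\le\beta\le3$, and under SSEH and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, we have located the end of the tradeoff of~\cite{BCL} at which the ratio tends to $1$.
The energy needed there grows polynomially in $1/\eps$, with an exponent at least twelve times smaller than the one in~\cite{BCL}.
Our results do not determine the best ratio without augmentation, for which Theorem~\ref{th:lb} only excludes a PTAS.
It also remains open to find the exponent for $\beta\notin[2,3]$, to derive the lower bound from $\mathcal P\ne\mathcal{NP}$ alone, and to make the running time polynomial in $1/\eps$.

\end{document}
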